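# Balancing Recurrent Services: Near-Optimal Heavy-Traffic Scheduling with Delayed Returns

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider steady-state scheduling of a Markovian single-server queue with $N$ classes of jobs that may come back after an exponential delay. We work in a heavy-traffic limit in which the delays and the queue evolve on the same time scale. We derive conservation laws indexed by a time horizon, and prove that they determine which targets for the mean queue lengths can be met, up to a factor $O(N\sqrt{\log 2N})$ that depends on no other parameter. The guarantee is attained by holding the queues in fixed ratios. For linear holding costs, it follows that serving the longest cost-weighted queue, which uses no information about returns, is optimal up to a factor depending only on $N$. Fixed priorities have no such guarantee. With two classes, equal costs and service rates, and at most $K$ expected visits per job, both priority orders can lose a factor of order $\sqrt{K/\log K}$. This is tight up to $\sqrt{\log K}$.

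## 1 Introduction

A server whose customers come back shapes its own future demand. A physician who keeps a patient waiting also postpones each later visit of that patient. The relief this brings depends on how many visits are postponed, and on whether they would have fallen within the current spell of congestion.

Feng, Hu and Kuang (2025) ask how this externality should be measured and which scheduling rules still work. They consider two classes with return probabilities $r_1<r_2$ and return rates $\gamma_1,\gamma_2$, in a deterministic fluid system without arrivals. Their answer involves the effective return rates $\kappa_i=r_i\gamma_i$. Priority to class 1 is optimal when $\kappa_1\le\kappa_2$, and otherwise neither priority order is. In their experiments, the better order loses less than one percent.

We take up their questions for the stochastic system in steady state, with external arrivals and any number $N$ of classes. Random fluctuations now create spells of congestion of many lengths at once, and one policy must handle them all. We assume one preemptive server, Poisson arrivals, exponential service and return times, and linear holding costs. All results concern the heavy-traffic limit defined in Section 3. Let $K=\max_i 1/(1-r_i)$ be the largest expected number of visits per job. We prove the following.

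1. The mean queue lengths under every stationary policy satisfy explicit linear inequalities, two for each time horizon. Conversely, for any solution $x$, a rule that keeps the queues proportional to $x$ has mean queue lengths at most $\Gamma x$. Here $\Gamma=O(m\sqrt{\log 2m})$ and $m=\min\{N,1+\log_2K\}$.
2. Serving the longest cost-weighted queue is within a factor $N\Gamma$ of optimal. For two classes this is an absolute constant.
3. For two classes with equal costs and service rates, priority to class 1 is within an absolute constant of optimal if $r_1<r_2$ and $\kappa_1\le\kappa_2$. If $\kappa_1>\kappa_2$, both priority orders can lose a factor of order $\sqrt{K/\log K}$.

The idea behind these results is that the externality of a job is a curve. A class $i$ job that never waits needs, on average,
$$h_i(T)=1+\frac{r_i}{1-r_i}\left(1-e^{-(1-r_i)\gamma_iT}\right)$$
services within time $T$, counting the present one and neglecting service times. The curve starts with slope $\kappa_i$ and ends at $1/(1-r_i)$. Holding such a job in the queue absorbs about $h_i(T)$ services of a fluctuation that lasts for time $T$. When the curves cross, short and long fluctuations are best absorbed by different classes. A fixed priority puts essentially the whole backlog in one class, while a balanced rule keeps every class available.

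## 2 Related Literature

First, our results belong to the theory of conservation laws in scheduling. Coffman and Mitrani (1980) described the achievable mean delays of a multiclass queue. Klimov (1974) proved that a fixed priority is optimal under instantaneous feedback, and Bertsimas and Niño-Mora (1996) derived such index results from generalized conservation laws. Glazebrook and Niño-Mora (2001) used approximate laws to obtain guarantees for parallel servers. With delayed feedback, the server can be forced to idle while much work remains in the system. Our laws account for this one horizon at a time.

The rules we analyze are known. Queue-ratio control is studied by Gurvich and Whitt (2009), and on one server it is the generalized $c\mu$-rule of Van Mieghem (1995) with quadratic costs. What is new is its guarantee for linear costs under delayed returns, together with the failure of every fixed priority to match it.

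Second, our results concern service systems with returns. Our model is a multiclass, single-server version of the Erlang-R queue of Yom-Tov and Mandelbaum (2014). The closest work is the fluid analysis of Feng et al. (2025). Huang, Carmeli and Mandelbaum (2015) prove heavy-traffic optimality for an emergency-department model in which returning patients rejoin a queue immediately. Chan, Huang and Sarhangian (2025) control return probabilities, and von Aspern, Buld and Pinedo (2026) establish optimal priority rules for a finite set of jobs in a flow shop with random reentry. We know of no earlier steady-state scheduling guarantee that is uniform in both return probabilities and return rates.

## 3 The Model

Class $i\in\{1,\dots,N\}$ has parameters $\alpha_i,\mu_i,\gamma_i,c_i>0$ and $r_i\in[0,1)$. Put
$$\Lambda_i=\frac{\alpha_i}{1-r_i},\qquad b_i=\frac{r_i}{1-r_i},\qquad \lambda_i=(1-r_i)\gamma_i,$$
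so that $\kappa_i=b_i\lambda_i$ and $h_i(T)=1+b_i(1-e^{-\lambda_iT})$. Assume $\sum_i\Lambda_i/\mu_i=1$.

In the $n$th system, $n\ge2$, class $i$ jobs arrive at a *primary queue* $Q_i^p$ in a Poisson stream of rate $n(1-n^{-1/2})\alpha_i$. Given a share $u_i$ of the server, the class completes services at rate $n\mu_iu_i$. A served job moves to the *return queue* $Q_i^r$ with probability $r_i$ and otherwise leaves. Each job in the return queue rejoins the primary queue at rate $\gamma_i$. The load is $1-n^{-1/2}$. Dividing the state by $n$ and dropping the noise gives the fluid equations of Feng et al. (2025), with arrivals added.

A *policy* $\psi$ maps each state to shares $u_i\ge0$ with $\sum_iu_i\le1$ and $u_i=0$ when $Q_i^p=0$. It may depend on $n$ and on all parameters, and it may idle. It is *admissible* if it has a stationary distribution with finite mean primary queues. Expectations refer to any such distribution. Define
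$$q_i=\frac{Q_i^p}{\sqrt n},\qquad J^n(\psi)=\sum_ic_i\,\mathbb Eq_i,\qquad J^*=\liminf_{n\to\infty}\inf_\psi J^n(\psi).$$
The parameters stay fixed as $n\to\infty$. Our bounds on the limits are then uniform in the parameters.

For a nonzero vector $x\ge0$, the *ratio rule* $\psi_x$ gives the whole server to a nonempty class maximizing $Q_i^p/x_i$. A positive number divided by zero counts as infinite, and ties follow any fixed order. Two cases are of special interest.

- *Weighted longest-queue-first* (LQF) takes $x_i=1/c_i$.
- A *fixed priority policy* that ranks class $k$ last is a ratio rule with $x$ supported on $k$.

Every ratio rule is admissible (Lemma 2).

## 4 Main Results

For $x\ge0$ and $T>0$, let
$$H_x(T)=\sum_i\frac{x_ih_i(T)}{\mu_i},\qquad V(T)=\sum_i\frac{2\Lambda_i}{\mu_i^2}\int_0^Th_i(s)\,ds,$$
$$U(T)=\sum_i\frac{2\Lambda_i}{\mu_i^2}\int_0^T\left[1+b_i(1-e^{-\lambda_is})^2\right]ds.$$
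Here $H_x(T)$ measures the work that queues of mean size $x$ can absorb or release within time $T$. The work offered during that time has variance $V(T)$, of which $U(T)$ is unpredictable at the start.

Let $Z$ be standard normal. Let $\mathcal P$ be the set of $x\ge0$ that satisfy, for every $T>0$, the *conservation laws*
$$H_x(T)\ge\mathbb E\big(\sqrt{V(T)}\,Z-T\big)^+,\tag{C1}$$
$$\mathbb E\big(\sqrt{U(T)}\,Z-H_x(T)\big)^+\le T.\tag{C2}$$
The first says that surges beyond the spare capacity must be stored. The second says that lulls cannot force more idleness than the load permits. Each is a lower bound on the linear function $x\mapsto H_x(T)$.

**Theorem 1.** *There is an absolute constant $A$ such that the following holds with $m=\min\{N,1+\log_2K\}$ and $\Gamma=A\,m\sqrt{\log 2m}$.*

1. *If admissible policies satisfy $\mathbb Eq\to x\in[0,\infty)^N$ along a sequence $n\to\infty$, then $x\in\mathcal P$.*
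2. *If $x\in\mathcal P$, then under $\psi_x$ we have $\limsup_n\mathbb Eq_i\le\Gamma x_i$ for every class $i$.*

Up to the factor $\Gamma$, the control problem therefore reduces to a semi-infinite linear program in $N$ variables. Observing the return queues is worth at most this factor, since ratio rules do not observe them.

**Theorem 2.** *Let $x^*$ minimize $c\cdot x$ over $\mathcal P$.*

1. *We have $c\cdot x^*\le J^*\le\limsup_nJ^n(\psi_{x^*})\le\Gamma\,c\cdot x^*$.*
2. *Weighted LQF satisfies $\limsup_nJ^n\le N\Gamma J^*$.*

The next result gives the stochastic counterpart of the fluid dichotomy.

**Theorem 3.** *Suppose that $c_i\mu_i$ is the same for all classes.*

1. *If one class has both the largest $r_i$ and the largest $\kappa_i$, then every fixed priority policy that ranks it last satisfies $\limsup_nJ^n\le\Gamma J^*$.*
2. *Some fixed priority policy always satisfies $\limsup_nJ^n\le\sqrt K\,\Gamma J^*$.*
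3. *There is an absolute constant $a>0$ such that, for every sufficiently large $K$, some two-class system with $c_i=\mu_i=1$, $r_1<r_2$ and $\kappa_1>\kappa_2$ has*
$$\liminf_nJ^n\ge a\sqrt{K/\log K}\;J^*$$
*under both fixed priority policies.*

In the example behind Part (3), class 1 returns quickly and absorbs ordinary fluctuations cheaply. Class 2 returns slowly but many more times, and it is needed to absorb rare, long overloads. Each priority order gives up one of these two buffers. Table 1 summarizes the two-class case.

| Regime | Better fixed priority | LQF |
|---|---|---|
| $\kappa_1\le\kappa_2$ | $O(1)$ | $O(1)$ |
| $\kappa_1>\kappa_2$ | $\Omega(\sqrt{K/\log K})$ and $O(\sqrt K)$ | $O(1)$ |

*Table 1: Worst-case heavy-traffic cost relative to the optimum, for two classes with $r_1<r_2$ and equal costs and service rates.*

These are approximation guarantees. We do not identify an exactly optimal policy, and we have not optimized $A$ or the dependence on $N$.

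## A Proof of Theorem 1

Section A.1 obtains the conservation laws from a workload identity. Section A.2 bounds the mean queue under a ratio rule through an optimal stopping problem. Section A.3 proves the supporting lemmas.

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ always hide absolute constants. Let $G(v)=\mathbb E(\sqrt vZ-1)^+$, so that the right side of (C1) is $T\,G(V(T)/T^2)$. With $\varphi$ the normal density,
$$G(v)=\sqrt v\,\varphi(v^{-1/2})\int_0^\infty ue^{-u/\sqrt v-u^2/2}du,\qquad G'(v)=\frac{\varphi(v^{-1/2})}{2\sqrt v}.$$
Consequently
$$(\log G)'(v)\asymp v^{-1}+v^{-2}.\tag{1}$$
On $(0,1]$, the function $G$ is convex, $G(v)\le e^{-1/(2v)}$, and $\log(1/G(v))\asymp1/v$. For $v\ge1/4$ we have $G(v)\asymp\sqrt v$.

### A.1 Proof of Theorem 1 Part (1)

Run the $n$th system in stationarity on the whole time axis. Put
$$\Lambda_i^n=(1-n^{-1/2})\Lambda_i,\qquad z_i=\frac{Q_i^r-nr_i\Lambda_i^n/\gamma_i}{\sqrt n},\qquad w_i=\frac1{\mu_i(1-r_i)}.$$
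Let $B_i$ be the compensated count of external arrivals minus final departures of class $i$, divided by $\sqrt n$. Let $B_i'$ be the compensated count of exits from the return queue minus entries to it, scaled likewise. Then
$$\begin{aligned}dq_i&=\big[\sqrt n(\Lambda_i^n-\mu_iu_i)+\gamma_iz_i\big]dt+dB_i+dB_i',\\ d(z_i+r_iq_i)&=-\lambda_iz_i\,dt+r_i\,dB_i-(1-r_i)\,dB_i'.\end{aligned}\tag{2}$$
By comparison with an infinite-server queue, $Q_i^r$ is stochastically dominated by a Poisson variable of mean $nr_i\mu_i/\gamma_i$. Thus $Q_i^r/n$ has all moments bounded uniformly in $n$. Taking means in (2) gives $\mathbb Ez_i=0$ and $\mu_i\mathbb Eu_i=\Lambda_i^n$.

Write $\mathcal E_iF(t)=\int_0^\infty\lambda_ie^{-\lambda_is}F(t-s)\,ds$. Solving the second equation in (2) gives
$$z_i+r_iq_i=r_i\mathcal E_iq_i+O_i,\qquad O_i(t)=\int_{-\infty}^te^{-\lambda_i(t-s)}\big(r_i\,dB_i-(1-r_i)\,dB_i'\big).\tag{3}$$
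By Burkholder's inequality, $O_i(0)$ also has all moments bounded uniformly in $n$.

Let $I(t)=\sqrt n\int_0^t(1-\sum_iu_i)\,ds$, so that $\mathbb EI(T)=T$. By (2), the workload $W=\sum_iw_i(q_i+z_i)$ satisfies $dW=-dt+dI+\sum_iw_i\,dB_i$. Substituting (3) yields
$$dS=dX^n-dt+dI,\qquad S=\sum_i\frac{q_i+b_i\mathcal E_iq_i}{\mu_i},\qquad X^n=\sum_iw_i(B_i-O_i).\tag{4}$$
We can write $X^n(T)-X^n(0)=\Delta_0+\Delta_1$, where
$$\Delta_0=\sum_iw_i(1-e^{-\lambda_iT})O_i(0),\qquad \Delta_1=\sum_i\frac1{\mu_i}\int_0^T\big(h_i(T-s)\,dB_i+e^{-\lambda_i(T-s)}dB_i'\big).$$

**Lemma 1.** *If $\mathbb Eq$ stays bounded, then $X^n$ converges in law to a continuous centered Gaussian process $X$ with stationary increments of variance $V(T)$. The limit of $\Delta_0$ is centered. The limit of $\Delta_1$ is centered normal with variance $U(T)$, and is independent of any joint limit of variables determined by the history up to time $0$.*

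*Proof.* See Section A.3.

Because $q_i\ge0$,
$$S(T)-S(0)\le\sum_i\frac1{\mu_i}\Big(q_i(T)+b_i\int_0^T\lambda_ie^{-\lambda_is}q_i(T-s)\,ds\Big).$$
The right side is nonnegative and has mean $H_{\mathbb Eq}(T)$. By (4), it is at least $(X^n(T)-X^n(0)-T)^+$. Lemma 1 and Fatou's lemma give (C1).

In the other direction,
$$S(0)-S(T)\le D:=\sum_i\frac{q_i(0)+b_i(1-e^{-\lambda_iT})\mathcal E_iq_i(0)}{\mu_i}.$$
The variable $D$ is nonnegative, is known at time $0$, and has mean $H_{\mathbb Eq}(T)$. By (4),
$$T=\mathbb EI(T)\ge\mathbb E(-D-\Delta_0-\Delta_1)^+.$$
Pass to a subsequence along which $(D,\Delta_0,\Delta_1)$ converges in law. By Fatou's lemma this inequality persists, and $\mathbb ED\le H_x(T)$ in the limit. Jensen's inequality conditional on $\Delta_1$ gives (C2). ∎

### A.2 Proof of Theorem 1 Part (2)

Fix $x\in\mathcal P$, which is nonzero by (C1). Set $a_0=\sum_ix_i/\mu_i$ and $a_i=x_ib_i/\mu_i$, so that
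$$H_x(T)=a_0+\sum_{i\ge1}a_i(1-e^{-\lambda_iT}).$$

**Lemma 2.** *For any nonzero $x\ge0$, the rule $\psi_x$ is admissible. Every sequence $n\to\infty$ has a subsequence along which $\mathbb Eq_i\to x_i\mathbb EP(0)$ for all $i$. Here $P\ge0$ is a continuous, stationary, integrable process satisfying*
$$d\Big(a_0P+\sum_{i\ge1}a_i\mathcal E_iP\Big)=dX-dt+dI,\tag{5}$$
*and $I$ is continuous, nondecreasing, and constant on intervals where $P>0$.*

*Proof.* See Section A.3.

It remains to show that $\mathbb EP(0)\le\Gamma$. Without the terms $\mathcal E_iP$, the formula of Loynes (1962) would express $P(0)$ as the largest net input seen by an observer walking backward in time. Those terms make the observer jump.

#### A.2.1 A Family of Stopping Problems

Let $\sigma$ be an independent increasing Lévy process started at $0$. It has drift $a_0$ and, for each $i$, makes exponential jumps of mean $1/\lambda_i$ at rate $a_i\lambda_i$. Its Laplace exponent is
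$$Y(s)=a_0s+\sum_{i\ge1}\frac{a_i\lambda_is}{\lambda_i+s}.$$
We write $\mathbb E_\sigma$ for expectation over $\sigma$ alone, and $\mathbb E$ for expectation over everything.

Direct integration shows that
$$V(T)=\int_0^\infty\frac{4\sin^2(\omega T/2)}{\omega^2}f(\omega)\,d\omega,\qquad f(\omega)=\frac2\pi\sum_i\frac{\Lambda_i}{\mu_i^2}\Big(1+\frac{b_i\lambda_i^2}{\lambda_i^2+\omega^2}\Big).\tag{6}$$
Thus $f$ is the spectral density of the noise $dX$. For $k\in\mathbb Z$, let $X_k$ be the part of $X$ with frequencies at most $2^k$. Its derivative is a smooth stationary Gaussian process, and disjoint frequency bands are independent.

We need rescaled versions of these data. Given a triple $(g,\nu,\theta)$ of positive numbers, multiply the noise by $g$, run $\sigma$ at speed $\nu$, and discount at rate $\theta$. Keep the name $\sigma$ for the rescaled process, put $\xi_k=gX_k'$, and define
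$$\pi_k(t)=\sup_\tau\ \mathbb E_\sigma\int_0^\tau e^{-\theta w}\big(\xi_k(t-\sigma_w)-1\big)\,dw.$$
The supremum is over stopping times $\tau\le\infty$ of $\sigma$, with the noise held fixed. Multiplying both $\nu$ and $\theta$ by a constant divides $\pi_k$ by that constant.

Set
$$v_k=g^2\int_0^{2^k}f,\qquad d_k=\sqrt{v_k-v_{k-1}},\qquad y_k=\theta+\nu2^kH_x(2^{-k}).$$
The function $f$ is nonincreasing, $\omega^2f(\omega)$ is increasing, and $H_x$ is positive, nondecreasing and concave. Hence
$$\tfrac12g^22^kf(2^k)\le d_k^2\le g^22^kf(2^k),\qquad d_{k+1}^2\ge\tfrac12d_k^2,\qquad y_k\le y_{k+1}\le2y_k.\tag{7}$$
Call the triple *feasible* if
$$G(v_k)+d_k\sqrt{\log_+d_k}\le y_k\quad\text{for all }k\in\mathbb Z.\tag{8}$$
For $s>0$, let $\delta_s=1/(2\log(e+s))$.

**Lemma 3.** *There is an absolute constant $L\ge1$ with the following properties.*

1. *The triple $(1,L,\theta)$ is feasible for every $\theta>0$.*
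2. *If $(g,\nu,\theta)$ is feasible, so is $\big(g/(1-\delta_s),\,L\nu,\,L(\theta+1/s)\big)$ for every $s>0$.*
3. *For any triple, $\mathbb Z$ splits into at most $Lm$ intervals. On each, up to absolute factors, $d_k$ is proportional to $2^{k/2}$ or to $2^{-k/2}$, and $y_k$ is constant or proportional to $2^k$.*

**Lemma 4.** *Let $\eta$ be a centered stationary Gaussian process, independent of $\sigma$, with variance at most $\varsigma^2$ and frequencies at most $\omega$.*

1. *On an interval $J$ of length $1/\omega$, we have $\mathbb E\exp\big(\sup_J\eta^2/(12\varsigma^2)\big)\le\sqrt2$.*
2. *If $y\ge\nu\omega H_x(1/\omega)$, there is a function $\Theta\ge0$ of $(\eta,\sigma)$ with $\mathbb Ee^{\Theta^2}\le5$ and*
$$\sup_{w\le t}|\eta(-\sigma_w)|\lesssim\varsigma\big(\Theta+\sqrt{\log(e+yt)}\big)\quad\text{for all }t\ge0.$$

*Proofs.* See Section A.3.

#### A.2.2 Adding One Frequency Band at a Time

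We now prove the central estimate:
$$\mathbb E\pi_k(0)\lesssim m\sqrt{\log2m}\quad\text{for every feasible triple and every }k.\tag{9}$$
Fix $\theta_0>0$. Let $M$ be the larger of $1$ and the supremum of $\mathbb E\pi_k(0)$ over all $k$ and all feasible triples with $\theta\ge\theta_0$. We do not yet know that $M$ is finite. Fix one such triple.

The function $\pi_k$ is continuous, because $\xi_k'$ has at most linear growth almost surely and $\mathbb E\sigma_w$ is linear in $w$. The reward process is continuous on $[0,\infty]$ and has an integrable supremum. Under these conditions the first time at which continuing has no value is optimal, and the value process stopped there is a martingale (Peskir and Shiryaev, 2006, Section 2). Here that time is
$$\tau=\inf\{w\ge0:\pi_k(-\sigma_w)=0\}.$$
Let $\zeta$ be an independent exponential time of rate $\theta$, and let $\rho=\tau\wedge\zeta$.

**Step 1: the mean reward is nonnegative at every time.** Let $F(w)=\mathbb E[\pi_k(-\sigma_w);\tau>w]$. The process $w\mapsto\pi_k(-\sigma_w)$ is stationary. Dropping the requirement that it be positive on $[0,s)$ therefore shows that $F(w+s)\le F(w)$. The martingale property gives
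$$\int_0^we^{-\theta s}\,\mathbb E[\xi_k(-\sigma_s)-1;\tau>s]\,ds=F(0)-e^{-\theta w}F(w).$$
The right side is nondecreasing, and the integrand is right-continuous. Hence
$$\mathbb E[\xi_k(-\sigma_w)-1;\tau>w]\ge0\quad\text{for all }w\ge0.\tag{10}$$

**Step 2: the tail of $\rho$.** By (10),
$$\tfrac12\delta_s\,s\,\mathbb P(\rho>s)\le\mathbb E\int_0^\tau e^{-(\theta+1/s)w}\big(\xi_k(-\sigma_w)-1+\delta_s\big)\,dw.$$
The right side is at most the mean value for the triple $(g/(1-\delta_s),\nu,\theta+1/s)$. By Lemma 3(2) and scaling, this is at most $LM$. We also have $\mathbb P(\rho>s)\le e^{-\theta s}\le1/(\theta_0s)$. Therefore
$$\mathbb P(\rho>s)\le M'\,\frac{\log(e+s)}s,\qquad M'=\max\big\{e,\min\{4LM,1/\theta_0\}\big\}<\infty.\tag{11}$$

**Step 3: the effect of one band.** Abbreviate $v_k,d_k,y_k$ to $v,d,y$. We use a resolvent corrector, in the manner of Kipnis and Varadhan (1986):
$$\eta(t)=\mathbb E_\sigma\int_0^\infty e^{-\theta w}(\xi_k-\xi_{k-1})(t-\sigma_w)\,dw.$$
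This is the band $\xi_k-\xi_{k-1}$ passed through the filter $1/(\theta+\nu Y(\mathrm i\omega))$. All summands of the denominator lie in the first quadrant. So, for $2^{k-1}<\omega\le2^k$,
$$|\theta+\nu Y(\mathrm i\omega)|\ge\tfrac12\Big(\theta+\nu a_0\omega+\nu\sum_{i\ge1}a_i\min\{\lambda_i,\omega\}\Big)\ge\tfrac12y_{k-1}\ge\tfrac14y.$$
Thus $\eta$ has standard deviation at most $4d/y$.

Use $\tau$ as a candidate in the problem defining $\pi_{k-1}(0)$. The strong Markov property gives
$$\pi_k(0)-\pi_{k-1}(0)\le\eta(0)-\mathbb E_\sigma\big[e^{-\theta\tau}\eta(-\sigma_\tau);\tau<\infty\big].$$
The right side vanishes outside the event $B=\{\tau>0\}$. Since $e^{-\theta\tau}$ is the conditional probability that $\zeta>\tau$, its mean is at most $2\mathbb E[\sup_{w\le\rho}|\eta(-\sigma_w)|;B]$.

Write $D_k=\mathbb E\pi_k(0)-\mathbb E\pi_{k-1}(0)$. Lemma 4 gives
$$D_k\lesssim\frac dy\,\mathbb E\big[\Theta+\sqrt{\log(e+y\rho)};B\big].$$
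The derivative of $\sqrt{\log(e+ys)}$ in $s$ is at most $1/s$. By (11), for any $R>0$,
$$\int_{R/y}^\infty\mathbb P(\rho>s)\,\frac{ds}s\le\frac{2M'y\log(e+R/y)}R.$$
It follows that
$$D_k\lesssim\frac dy\,\mathbb E[1+\Theta;B]\sqrt{\log(e+R)}+\frac{M'd\log(e+R/y)}R.\tag{12}$$

**Step 4: bands with $v_k>1$.** Taking $R=M'^2y$ in (12) gives
$$D_k\lesssim\varepsilon_k\sqrt{\log M'},\qquad\varepsilon_k=\frac{d_k}{y_k}\sqrt{\log(e+y_k)}.$$
Here $G(v)\gtrsim\sqrt v\ge d$, so (8) implies $y\gtrsim d\sqrt{\log(e+d)}$. Hence $\varepsilon_k\lesssim1$.

The indices with $v_k>1$ form a half-line that is bounded below. Intersect it with one interval from Lemma 3(3). There $d_k/y_k$ is bounded, and is comparable to a geometric sequence of ratio $2^{1/2}$, $2^{-1/2}$ or $2^{-3/2}$. That sequence is largest at an endpoint $k_0$. By (7),
$$\varepsilon_k\lesssim\varepsilon_{k_0}\,2^{-|k-k_0|/2}\sqrt{1+|k-k_0|}.$$
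Summing over all the intervals gives $\sum_{v_k>1}\varepsilon_k\lesssim m$.

**Step 5: bands with $v_k\le1$.** These bands matter only during overloads, so we must use the rarity of $B$. Put $\beta=\beta_k=d/v$ and $\epsilon=(d+v)/20$. By (10) at $w=0$,
$$\epsilon\,\mathbb E[1+\Theta;B]\le\mathbb E\big(\xi_k(0)-1+\epsilon(1+\Theta)\big)^+.$$
The variable $\xi_k(0)-\xi_{k-1}(0)+\epsilon(1+\Theta)$ is independent of $\xi_{k-1}(0)$. For every real $u$, it exceeds $(d+\epsilon)u$ with probability at most
$$\mathbb P(Z>u)+\mathbb P(1+\Theta>u)\lesssim\mathbb P(Z>u).$$
We may therefore replace it by $(d+\epsilon)Z$, at the cost of an absolute factor. Since $(d+\epsilon)^2\le\frac54d^2+v^2$,
$$\epsilon\,\mathbb E[1+\Theta;B]\lesssim G\big(v+\tfrac14d^2+v^2\big)\lesssim e^{-c\beta^2}G\big(v+\tfrac12d^2\big)\le2y\,e^{-c\beta^2},$$
where $c>0$ is absolute. The middle inequality uses (1) on $[v,3v]$. The last uses $v+d^2/2\le v_{k+1}$ and $G(v_{k+1})\le y_{k+1}\le2y$.

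Thus $(d/y)\,\mathbb E[1+\Theta;B]\lesssim\beta e^{-c\beta^2}$. Also, $y\ge G(v)$ implies $\log(e+R/y)\lesssim v^{-1}\log(e+R)$. Taking $R=M'^2(1+\beta^2)^2$ in (12) gives
$$D_k\lesssim\sqrt{\log M'}\ \frac{\beta_k}{1+\beta_k^2}.$$

Consider one interval from Lemma 3(3).

- If $d_k$ is comparable to a multiple of $2^{-k/2}$, then $\beta_{k'}\lesssim2^{-(k'-k)/2}\beta_k$ for $k<k'$, because $v_k$ increases.
- If $d_k$ is comparable to a multiple of $2^{k/2}$, then $v_k\asymp v_*+d_k^2$. Here $v_*$ is the value of $v_k$ just before the interval, or zero if the interval is unbounded below. So $\beta_k\asymp d_k/v_*$ while $d_k^2\le v_*$, and $\beta_k\asymp1/d_k$ afterward.

In both cases $\beta_k$ visits each range $[2^j,2^{j+1})$ a bounded number of times. Summing over all the intervals gives $\sum_k\beta_k/(1+\beta_k^2)\lesssim m$.

**Step 6: closing the estimate.** As $k\to-\infty$, we have $\mathbb E\pi_k(0)\le G(v_k)/\theta\to0$. Adding the bounds on $D_k$ and taking the supremum over triples gives $M\lesssim m\sqrt{\log M'}$. In particular $M$ is finite. Since $M'\le4LM$, we conclude that $M\lesssim m\sqrt{\log2m}$. This bound does not involve $\theta_0$, which proves (9).

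#### A.2.3 Back to the Queue

Now run $\sigma$ at speed one. For a continuous function $F$, define
$$\mathcal A_w(F)=\frac1{a_0}\sum\big[F(-\sigma_s)-F(-\sigma_{s'-})\big],$$
where the sum is over the intervals $(s,s')$ into which the jumps of $\sigma$ divide $[0,w]$. If $F$ is continuously differentiable, then $\mathcal A_w(F)=\int_0^wF'(-\sigma_s)\,ds$.

Since $(\mathcal E_iP)'=\lambda_i(P-\mathcal E_iP)$,
$$\mathcal A_w\Big(a_0P+\sum_{i\ge1}a_i\mathcal E_iP\Big)=P(0)-P(-\sigma_w)+\mathcal M_w,$$
where
$$\mathcal M_w=\sum_{s\le w}\big[P(-\sigma_s)-P(-\sigma_{s-})\big]-\int_0^w\sum_{i\ge1}a_i\lambda_i(\mathcal E_iP-P)(-\sigma_s)\,ds.$$
Given $(P,X)$, this is a compensated sum of jumps, and hence a martingale.

Let $\tau$ be the first zero of $P(-\sigma_w)$. Let $\zeta$ be an independent exponential time of rate $\theta$, and let $\rho=\tau\wedge\zeta$. By stationarity, $\mathcal M$ has integrable variation up to $\zeta$. Also $\mathcal A_\rho(I)=0$. Therefore (5) gives
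$$\mathbb EP(0)=\mathbb E[\mathcal A_\rho(X)-\rho]+\mathbb E[P(-\sigma_\zeta);\tau>\zeta].\tag{13}$$
As $P(-\sigma_\zeta)$ has the law of $P(0)$, the first term on the right is nonnegative.

Next, $\mathbb E\sup_{w\le\zeta}|\mathcal A_w(X-X_k)|\to0$ as $k\to\infty$. Indeed, up to an additive constant, band $j\ge1$ of $X$ is a stationary process of variance $O(2^{-j})$. By Lemma 4(1), its absolute value has expected maximum $O(2^{-j/2}\sqrt j)$ on a unit interval. These bounds are summable. The intervals in the definition of $\mathcal A_\zeta$ are independent of $X$, and their number and total length have finite means.

Put $\delta=\delta_{2/\theta}$. Apply Lemma 3(2), with $s=2/\theta$, to the feasible triple $(1,L,L\theta-\theta/2)$. It shows that $(1/(1-\delta),L^2,L^2\theta)$ is feasible. By (9) and scaling,
$$\mathbb E[\mathcal A_\rho(X)-\rho]+\delta\,\mathbb E\rho=\lim_{k\to\infty}\mathbb E\int_0^\tau e^{-\theta w}\big(X_k'(-\sigma_w)-1+\delta\big)\,dw\le\Gamma,$$
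provided the absolute constant $A$ is large enough.

Both terms on the left are nonnegative, so each is at most $\Gamma$. In particular,
$$\mathbb P(\tau>\zeta)=\theta\,\mathbb E\rho\le\Gamma\theta/\delta\to0\quad\text{as }\theta\to0.$$
The last term in (13) then tends to zero, because $P(0)$ is integrable. Hence $\mathbb EP(0)\le\Gamma$, and Lemma 2 completes the proof. ∎

### A.3 Proofs of Supplementary Lemmas

**Proof of Lemma 1.** By (3), $\mathbb E|z_i|$ is bounded. Hence $\gamma_iQ_i^r/n\to r_i\Lambda_i$ in $L^1$. By (2), $\int_s^t\mu_iu_i\to\Lambda_i(t-s)$ in $L^1$ as well. The predictable quadratic variations of $B_i$ and $B_i'$ have rates
$$(1-r_i)(\Lambda_i^n+\mu_iu_i)\quad\text{and}\quad\gamma_iQ_i^r/n+r_i\mu_iu_i.$$
These martingales have jumps of size $n^{-1/2}$, and no two of them jump together.

Martingales with vanishing jumps, whose predictable covariations converge in probability to deterministic linear functions, converge to Brownian motion (Ethier and Kurtz, 1986, Theorem 7.1.4). So the $B_i$ and $B_i'$ converge to independent Brownian motions with variance rates $2(1-r_i)\Lambda_i$ and $2r_i\Lambda_i$. The processes $O_i$ converge jointly with them, because truncating the integral in (3) causes a uniformly small $L^2$ error.

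On $[0,T]$, the same theorem applies after conditioning on any events in the history up to time $0$ whose probabilities stay bounded away from zero. This gives the stated independence.

Finally, the identity
$$(1-r_i)h_i(s)^2+r_ie^{-2\lambda_is}=1+b_i(1-e^{-\lambda_is})^2$$
gives $\operatorname{Var}\Delta_1=U(T)$ in the limit. The limiting variance of $O_i(0)$ is $r_i\Lambda_i/\gamma_i$, so
$$\operatorname{Var}\Delta_0=\sum_i\frac{\Lambda_ib_i(1-e^{-\lambda_iT})^2}{\mu_i^2\lambda_i}=V(T)-U(T).\qquad∎$$

**Proof of Lemma 2.** In this proof, $C$ and $c$ denote positive constants that may depend on the parameters and on $x$. After the first step they do not depend on $n$. Let $\mathcal L$ be the generator.

*Stability.* Fix $n$, and let $F_0=\sum_iw_i(Q_i^p+(1+\epsilon)Q_i^r)$. Then
$$\mathcal LF_0=-\sqrt n+n\mathbf 1_{\{Q^p=0\}}+\epsilon\sum_iw_i(nr_i\mu_iu_i-\gamma_iQ_i^r).$$
For small $\epsilon$, this is at most $-c(1+\sum_iQ_i^r)$ outside a finite set. The jumps are bounded and have total rate at most $C(1+\sum_iQ_i^r)$. Hence $e^{\epsilon'F_0}$ satisfies the geometric Foster–Lyapunov condition for small $\epsilon'$. The empty state is reachable from every state. So there is a unique stationary distribution, and it has all moments.

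*Uniform second moments.* Put
$$\ell=\sum_i\frac{q_i}{\mu_i},\qquad\chi_i=z_i+r_iq_i,\qquad|O|=\sum_i|O_i|.$$
Then $W=\ell+\sum_iw_i\chi_i$, and $\chi_i\ge O_i$ by (3). We have
$$\mathcal LW=-1+\sqrt n\,\mathbf 1_{\{\ell=0\}},\qquad\mathcal L\ell=\mathcal LW+\sum_i\frac{\gamma_iz_i}{\mu_i}.$$
For $F=W+e^{-\ell}$, the idleness terms cancel. Taylor's formula and the bound $Q_i^r/n\le C+\chi_i^+/\sqrt n$ give, for large $n$,
$$\mathcal LF\le-1+e^{-\ell}\Big[C(1+\ell+|O|)-c\sum_i\chi_i^+\Big].$$
Where the bracket is positive, $F\le C(1+\ell+|O|)$. Therefore $(F^+)^2\mathcal LF\le-(F^+)^2+C(1+|O|)^3$. Another use of Taylor's formula gives
$$\mathcal L(F^+)^3\le-3(F^+)^2+C(1+|O|)^3+C(1+F^+)\Big(1+\sum_iQ_i^r/n\Big).$$
The left side has mean zero, so the Cauchy–Schwarz inequality yields $\mathbb E(F^+)^2\le C$. Since $\ell\le F^++C|O|$, the second moments of the $q_i$ are bounded. By (3), so are those of the $z_i$.

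*Collapse.* We use the drift method of Eryilmaz and Srikant (2012). Put $P^n=\ell/a_0$ and $e_i=q_i-x_iP^n$, so that $\sum_ie_i/\mu_i=0$. If $e_i<0$, then some $e_j$ is positive. The server is then busy and does not serve class $i$, so
$$\mathcal Le_i\ge\sqrt n\,\Lambda_i^n-C\Big(1+\sum_j|z_j|\Big).$$
The identity $\mathbb E\mathcal L(e_i^-)^2=0$ and the second-moment bounds give $\sqrt n\,\mathbb Ee_i^-\le C$. Hence $\mathbb E|e_i|\to0$ for every $i$.

*The limit.* By (4), $P^n$ satisfies (5) with $X$ replaced by $X^n-\sum_ib_i\mathcal E_ie_i/\mu_i$. The correction tends to zero in probability, uniformly on compact intervals. Moreover, $I$ grows only when $P^n=0$.

Thus, on any compact interval, $a_0P^n$ is the one-dimensional Skorokhod reflection of this input with the added drift $-1-\sum_{i\ge1}a_i\lambda_i(P^n-\mathcal E_iP^n)$. The reflection map is Lipschitz. By Gronwall's inequality, $(P^n,(\mathcal E_iP^n)_i,I)$ depends continuously on the input and the initial values.

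The initial values are tight, so Lemma 1 and a diagonal argument give a subsequential limit satisfying (5) on $\mathbb R$. Stationarity passes to the limit. The second-moment bound identifies the limit of $\mathcal E_iP^n$ as $\mathcal E_iP$ and gives convergence of the means. ∎

**Proof of Lemma 3.** (1) Take $g=1$, $\omega=2^k$ and $y=\omega H_x(1/\omega)$. By (6), $\omega^2V(1/\omega)$ is the integral of $f(u)$ against the weight $\sin^2(u/2\omega)/(u/2\omega)^2$. This weight is at least $1-u^2/(12\omega^2)$ on $[0,\omega]$, and at least $1/2$ on $[\omega,2\omega]$. Because $u^2f(u)$ increases,
$$\omega^2V(1/\omega)\ge v_k-\tfrac1{12}\omega f(\omega)+\tfrac14\omega f(\omega)\ge v_k.$$
So (C1) at $T=1/\omega$ gives $y\ge G(v_k)$.

Next put $\varsigma^2=\omega^2U(1/\omega)$. Comparing the formulas for $U$ and $f$ term by term gives $\varsigma^2\gtrsim\omega f(\omega)\ge d_k^2$. Law (C2) reads $\mathbb E(\varsigma Z-y)^+\le1$. For large $\varsigma$,
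$$\varsigma\,\mathbb E\big(Z-\sqrt{\log\varsigma}\big)^+\asymp\frac{\sqrt\varsigma}{\log\varsigma}\to\infty.$$
Hence $y\ge\varsigma\sqrt{\log\varsigma}\gtrsim d_k\sqrt{\log d_k}$ once $d_k$ exceeds an absolute constant. Below that constant, $d_k\sqrt{\log_+d_k}\lesssim G(v_k)\le y$.

(2) It suffices to show that
$$G\big(v/(1-\delta_s)^2\big)\lesssim G(v)+1/s,\qquad 2d\sqrt{\log_+2d}\lesssim d\sqrt{\log_+d}+G(d^2).$$
The first follows from equation (1) if $1/v\le8\log(e+s)$. Otherwise its left side is at most $G(4v)\le e^{-1/(8v)}\le1/s$. The second is trivial for $d\le1/2$, and follows from $G(d^2)\asymp d$ for $d>1/2$.

(3) By (7), $d_k^2\asymp g^2\omega f(\omega)$ at $\omega=2^k$. We give two partitions of the frequency axis and use the smaller.

First cut at the points $\lambda_i$. On each resulting interval, for suitable nonnegative constants,
$$f(\omega)\asymp C_1+C_2\omega^{-2},\qquad\theta+\nu\omega H_x(1/\omega)\asymp C_3+C_4\omega.$$
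Cutting again where the two terms in either sum are equal gives at most $3(N+1)$ suitable intervals.

Alternatively, $f(\omega)$ and $H_x(1/\omega)$ are monotone, and each varies by a factor of at most $K$. Cut whenever either has halved, and once more where $\nu\omega H_x(1/\omega)=\theta$. This gives $O(1+\log K)$ suitable intervals. ∎

**Proof of Lemma 4.** (1) We have
$$\sup_J\eta^2\le\omega\int_J\eta^2+2\int_J|\eta\eta'|\le\omega\int_J\big(2\eta^2+(\eta'/\omega)^2\big).$$
Both $\eta$ and $\eta'/\omega$ have variance at most $\varsigma^2$. By Jensen's inequality, the exponential moment is at most $\mathbb Ee^{Z^2/4}=\sqrt2$.

(2) Cover $\sigma([0,t])$ greedily by intervals of length $1/\omega$. The number used is at most
$$1+\nu a_0\omega t+\sum_{w\le t}\min\{1,\omega(\sigma_w-\sigma_{w-})\},$$
which has mean $1+t\nu\omega H_x(1/\omega)\le1+ty$. Writing $\eta^*(t)=\sup_{w\le t}|\eta(-\sigma_w)|$, Part (1) gives
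$$\mathbb E\exp\big(\eta^*(t)^2/(12\varsigma^2)\big)\le\sqrt2\,(1+ty).$$
Define $\Theta\ge0$ by
$$e^{\Theta^2}=\sum_{j\ge0}4^{-j}\exp\big(\eta^*(2^j/y)^2/(12\varsigma^2)\big).$$
Then $\mathbb Ee^{\Theta^2}\le\sqrt2\,(4/3+2)<5$. Moreover, $\eta^*(t)^2\le12\varsigma^2(\Theta^2+j\log4)$ whenever $2^j\ge ty$. Take the least such $j\ge0$. ∎

## B Proof of Theorem 2

The set $\mathcal P$ is closed, and it is preserved by increasing any coordinate. It is nonempty by Lemma 2 and Theorem 1(1). So $x^*$ exists, and Part (1) follows from the two parts of Theorem 1.

The vector with coordinates $x_i=(c\cdot x^*)/c_i$ dominates $x^*$, so it lies in $\mathcal P$. Its ratio rule is weighted LQF, and $c\cdot x=N\,c\cdot x^*\le NJ^*$. Theorem 1(2) gives Part (2). ∎

## C Proof of Theorem 3

### C.1 Proof of Theorem 3 Parts (1) and (2)

Suppose that a class $k$ and a number $R$ satisfy $h_i(T)\le Rh_k(T)$ for all $i$ and $T$. Let $x$ be supported on $k$, with $x_k=R\mu_k\sum_ix_i^*/\mu_i$. Then $H_x\ge H_{x^*}$, so $x\in\mathcal P$. Since the products $c_i\mu_i$ are equal, $c\cdot x=R\,c\cdot x^*$. By Theorem 1, every fixed priority policy that ranks $k$ last has $\limsup_nJ^n\le R\Gamma J^*$.

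For Part (1), the function $b(1-e^{-\kappa T/b})$ increases in both $b$ and $\kappa$, so we may take $R=1$.

For Part (2), let $k$ be the class whose curve $h_k$ first reaches $\sqrt K$. Before that time all curves lie in $[1,\sqrt K]$. Afterward $h_k\ge\sqrt K$, and all curves are at most $K$. So we may take $R=\sqrt K$. ∎

### C.2 Proof of Theorem 3 Part (3)

Let $v>0$ be small, and put $\varepsilon=G(v)/v$. Take $c_i=\mu_i=1$ and
$$\Lambda_1=\varepsilon,\qquad b_1=\varepsilon^{-1},\qquad\lambda_1=\varepsilon^{-3},$$
$$\Lambda_2=1-\varepsilon,\qquad b_2=\frac1{v\varepsilon^2},\qquad\lambda_2=\frac v{(1-\varepsilon)b_2}.$$
Then $r_1<r_2$ and $\kappa_1=\varepsilon^{-4}>v/(1-\varepsilon)=\kappa_2$. As $v\to0$, the quantity $K=1+b_2$ takes every large value. We have $\log K\asymp1/v$, and therefore $1/\varepsilon=\sqrt{vb_2}\asymp\sqrt{K/\log K}$.

Let $\phi(u)=2(u-1+e^{-u})/u^2$, which satisfies $1-u/3\le\phi(u)\le\min\{1,2/u\}$. The formula for $V$ gives
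$$\frac2T+v\,\phi(\lambda_2T)\le\frac{V(T)}{T^2}\le\frac4T+v\,\phi(\lambda_2T).\tag{14}$$

*Both priority orders cost at least an absolute constant.* By Lemma 2, any limit $x$ of the mean queue lengths is supported on the class ranked last.

If this is class 2, then (C1) at $T=1$ gives $x_2h_2(1)\ge G(2)$. Since $h_2(1)\le1+\kappa_2\le2$, we get $x_2\gtrsim1$.

If it is class 1, use (C1) at $T=b_2$. By (14) and (1),
$$x_1(1+1/\varepsilon)\ge b_2\,G(v-v^2)\gtrsim b_2\,G(v)=1/\varepsilon.$$
So $x_1\gtrsim1$.

*The optimal cost is $O(\varepsilon)$.* We show that $x=(C\varepsilon,C\varepsilon)$ lies in $\mathcal P$ for a large absolute constant $C$.

For $T\le1$, we have $U(T)\le V(T)\le5T$ and
$$H_x(T)\ge C\big(\varepsilon+1-e^{-T/\varepsilon^3}\big)\ge\tfrac12CT^{1/3}.$$
The right side of (C1) is at most $\sqrt{5T}$. The left side of (C2) is at most $3U(T)^2/H_x(T)^3$. So both laws hold when $C$ is large.

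For $T\ge1$, we have $U(T)\le5T^2$, so the left side of (C2) is at most $\sqrt{U(T)/2\pi}<T$. Also $H_x(T)\gtrsim C(1+\varepsilon h_2(T))$. It remains to bound $T\,G(V(T)/T^2)$, which we do using (14) in three ranges.

- If $1\le T\le v^{-2}$, it is at most $T\,G(5/\sqrt T)\lesssim1$.
- If $v^{-2}\le T\le3/\lambda_2$, it is at most $T\,G(v+4v^2)\lesssim\varepsilon vT\lesssim\varepsilon h_2(T)$.
- If $T\ge3/\lambda_2$, then $V(T)/T^2\le3v/(\lambda_2T)$. By convexity of $G$ on $[0,1]$, the quantity is at most $3G(v)/\lambda_2\le3\varepsilon b_2\lesssim\varepsilon h_2(T)$.

Hence (C1) holds for large $C$, and $x\in\mathcal P$. Since $N=2$, the factor $\Gamma$ is bounded by an absolute constant, and Theorem 1(2) gives $J^*\lesssim\varepsilon$. Each priority order therefore exceeds $J^*$ by a factor of at least a constant times $1/\varepsilon\asymp\sqrt{K/\log K}$. ∎
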